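\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Coh}{\textnormal{\textsc{Cohort}}}

\title{Resource-Fair Scheduling in Offline Batched LLM Serving:\\
An Approximation Scheme for Fixed Batch Size\\ and Ratio $4/5-\eps$ in General}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies throughput maximization in the resource-fair model of batched large language model (LLM) serving introduced by Yao and Zhou. A backlog of requests with known lengths is served without preemption, at most $B$ at a time, and requests served together may differ in progress by at most $\alpha$ tokens. Yao and Zhou state a guarantee of $3/4$ of the optimal throughput for every $B\ge2$.

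We give one parameterized algorithm that improves this guarantee in two ways. For every fixed $B$ it attains ratio $1-\eps$, in time $f(B,\eps)$ times a fixed polynomial. When $B$ is part of the input it attains ratio $4/5-\eps$, in polynomial time for every fixed $\eps>0$. Both results hold for all $\alpha$ and respect the fairness constraint exactly.

We also show that the two regimes differ. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has ratio above $26/27$ when $B$ is part of the input, and no fully polynomial approximation scheme exists for any fixed $B\ge2$. The $26/27$ barrier disappears if the benchmark schedule must use the slightly smaller budget $(1-\eps)\alpha$.

\medskip\noindent\textbf{Keywords:} scheduling, approximation schemes, hardness of approximation, LLM serving
\end{abstract}

\section{Introduction}

An LLM server processes many requests in one batch and advances each of them by one token per step. Under continuous batching, a new request may join as soon as another leaves \citep{orca}. A request that has just begun can therefore share a step with one that holds a very large key--value (KV) cache. To limit this mismatch, \citet{YZ} require the progress of co-batched requests to differ by at most a budget $\alpha$, and they ask for the highest throughput under this constraint. Their main result (their Theorem~3) states that a greedy policy, Insert Short Jobs with Limit (ISJL), achieves $3/4$ of the optimal fair throughput for every batch size $B\ge2$. For $B=2$ they state a ratio of about $0.77$. We know of no later improvement.

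\xhdr{How close to optimal can a fair scheduler be?}
The two extreme budgets are classical. For $\alpha=0$ the server is a batching machine, and sorting the requests by length is optimal \citep{brucker}. For very large $\alpha$ the problem is makespan minimization on $B$ identical machines, which has a polynomial-time approximation scheme \citep{HS}. One might expect a scheme for all budgets. We show that there is one for each fixed $B$, but that there is none when $B$ is part of the input, unless $\mathrm P=\mathrm{NP}$.

\xhdr{Fair schedules cannot be stretched.}
Approximation schemes usually round lengths up and stretch the schedule slightly to compensate. Here stretching also increases the progress gaps, so it can destroy fairness. Our analysis instead builds schedules mostly out of exact copies of pieces of an optimal schedule. Copying creates no new start or end times, so it preserves fairness.

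\subsection{Main Contributions}

All results concern the offline, nonpreemptive model with known lengths. We write $T^*_\alpha$ for the optimal makespan under budget $\alpha$.

\xhdr{An approximation scheme for every fixed batch size.}
Section~\ref{sec:fixed} introduces the algorithm \Coh. It splits the longest requests into a bounded number of groups, times the groups by a linear program, and inserts the other requests greedily. Theorem~\ref{thm:fixed} shows that it achieves ratio $1-\eps$ in time $f(B,\eps)$ times a fixed polynomial. The problem is strongly NP-hard for each $B\ge2$ (Proposition~\ref{prop:strong}), so the dependence on $1/\eps$ cannot be polynomial unless $\mathrm P=\mathrm{NP}$.

\xhdr{Ratio $4/5-\eps$ when the batch size is part of the input.}
Theorem~\ref{thm:general} shows that a number of groups depending only on $\eps$ suffices for ratio $4/5-\eps$. For fixed $\eps$, the running time is then polynomial in the whole input. Along the way we prove the makespan bound $(1+\eps)T^*_\alpha+\alpha$ (Proposition~\ref{prop:additive}).

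\xhdr{A constant-factor barrier caused by exact fairness.}
When $B$ is part of the input, any ratio above $26/27$ is NP-hard to achieve (Theorem~\ref{thm:hard}). In contrast, for fixed $\eps$ our algorithm finds in polynomial time an $\alpha$-fair schedule of makespan at most $(1+\eps)T^*_{(1-\eps)\alpha}$ (Theorem~\ref{thm:slack}).

\medskip
These results describe what is possible in polynomial time. The constants and exponents are very large, and we do not propose \Coh\ as a production scheduler.

\subsection{Other Related Works}

\xhdr{LLM Inference and Fair Serving.}
\citet{sheng} study fairness between the clients of a server. \citet{jaillet} and \citet{feng} give scheduling guarantees under a KV-cache memory limit. These papers do not bound the progress gap within a batch. The model used here, and the baseline policy of Section~\ref{sec:ljf}, are taken from \citet{YZ}.

\xhdr{Scheduling Optimization.}
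On a fixed number of identical machines, makespan has a fully polynomial approximation scheme \citep{sahni}. Other restrictions on when jobs may run are studied by \citet{letsios} and \citet{JL}. We borrow three techniques. Setting aside a band of medium jobs with small total length follows \citet{SW}. Enumerating the relative order of long jobs and treating short jobs by linear programming follows \citet{amoura} and \citet{JP}. Lemma~\ref{lem:compress} adapts the linear grouping of \citet{FL}. The main new steps are the construction of exactly fair lanes that absorb the error of this grouping, and the reduction in Theorem~\ref{thm:hard}.

\section{Model}\label{sec:model}

An instance $\mathcal I$ consists of $n$ requests with positive integer lengths $o_1\ge\dots\ge o_n$, a batch size $B\ge2$, and an integer budget $\alpha\ge0$. We assume $B\le n$, since otherwise all requests can start together. As in the integer program that defines the optimum in \citet{YZ}, request $i$ receives an integer start time $s_i\ge0$ and runs throughout $[s_i,s_i+o_i)$. At most $B$ requests run at any time.

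\xhdr{Fair Serving Metric.}
A running request has progress $t-s_i$ at time $t$. The fairness constraint is therefore
\begin{equation}\label{eq:fair}
|s_i-s_j|\le\alpha\qquad\text{whenever requests $i$ and $j$ overlap in time.}
\end{equation}

\xhdr{Slots, Lanes and Plans.}
A \emph{slot} is a real interval $[s,e)$. It is \emph{short} if $e-s\le\alpha$ and \emph{long} otherwise. Its \emph{tail} is the open interval $(s+\alpha,e)$, which is empty for a short slot. A \emph{lane} is a finite set of disjoint slots, and a \emph{plan} is a list of $B$ lanes. The \emph{span} of a plan is its last end minus its first start. A time is \emph{blocked} if it lies in a tail. A plan is \emph{fair} if no slot starts at a blocked time; this is a restatement of~\eqref{eq:fair}.

Intervals that cover each point at most $B$ times can be divided greedily into $B$ lanes, so every schedule is a plan. We use three simple facts.
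\begin{itemize}
\item[(F1)] A fair plan stays fair if a slot is deleted, a slot is shortened at its right end, or a lane is replaced by a copy of another lane.
\item[(F2)] In a fair plan, an interval of blocked times meets at most one slot of each lane. A second slot would have to start inside it.
\item[(F3)] Rounding real start times down to integers preserves all inequalities $s_j\ge s_i+o_i$ and $s_j\le s_i+\alpha$. It therefore preserves capacity and fairness.
\end{itemize}
By (F3) we may allow real start times.

\xhdr{Objective and Performance Metric.}
For real $\beta\ge0$, let $T^*_\beta$ be the least makespan of a schedule that is fair for budget $\beta$. With $O=\sum_io_i$, we have $O\le BT^*_\beta$ and $o_1\le T^*_\beta$. An algorithm $\mathcal A$ with makespan $T_{\mathcal A}$ has throughput $O/T_{\mathcal A}$. Following \citet{YZ}, we call
\[
\mathrm{CR}(\mathcal A)=\inf_{\mathcal I}\frac{T^*_\alpha(\mathcal I)}{T_{\mathcal A}(\mathcal I)}
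\]
its competitive ratio. Since the problem is offline, this is an approximation ratio for throughput.

Our hardness proofs use \textsc{3-Partition}. The input is a list of integers $a_1,\dots,a_{3m}$ with sum $mD$ and $D/4<a_i<D/2$. The question is whether they can be split into $m$ triples of sum $D$. This problem is strongly NP-complete \citep{GJ}.

\begin{proposition}[Strong NP-hardness]\label{prop:strong}
For every fixed $B\ge2$, computing $T^*_\alpha$ is strongly NP-hard. Hence there is no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$.
\end{proposition}

The proof is in Appendix~\ref{app:strong}.

\subsection{Examples of Difficult Instances}

\begin{example}[Admitting long requests first]
Take one request of length $2\alpha$, $B-1$ requests of length $\alpha$, and $(B-1)\alpha$ requests of length $1$. Then $T^*_\alpha=2\alpha$: beside the longest request, each lane runs $\alpha$ unit requests and then a request of length $\alpha$. A policy that starts the $B$ longest requests at time $0$ can start only $B-1$ unit requests before time $2\alpha$. Its makespan is at least $2\alpha+(B-1)(\alpha-1)/B$. Letting $\alpha\to\infty$, its ratio is at most $2B/(3B-1)$, which is below $3/4$ for $B\ge4$.

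As we read it, ISJL makes this choice, so its stated guarantee appears to need a correction. We use no theorem of \citet{YZ}, and we compare our results with the stated value $3/4$.
\end{example}

\begin{example}[A rigid schedule]\label{ex:rigid}
Let $\alpha=7$ and $B=3$. From time $0$, run the sequences of lengths
\[
(7,19),\qquad(11,15),\qquad(11,1,1,1,12)
\]
without idling. The blocked times are $(7,11)\cup(14,26)$, and the schedule is fair. The request of length $19$ cannot be delayed slightly, because it would then start at a blocked time. This forces the request of length $12$ to start by time $14$. The unit requests thus have no room to grow. Section~\ref{sec:hard} turns this into a hardness proof.
\end{example}

\section{Fair Scheduling Algorithms}

In the proofs of upper bounds we assume that $1/\eps$ is an integer and $\eps\le1/8$. We obtain errors that are constant multiples of $\eps$. The stated results follow by rescaling $\eps$.

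\subsection{Longest Job First (LJF)}\label{sec:ljf}

A \emph{static} schedule runs batches of at most $B$ requests one after another, with all members of a batch starting together. It is fair for every budget. LJF is the static schedule that always takes the $B$ longest remaining requests. We show that it is nearly optimal when the budget is small.

\begin{lemma}[LJF under a small budget]\label{lem:ljf}
\textnormal{(a)} On requests of total length $W$ and maximum length $h$, LJF takes time at most $W/B+h$.
\textnormal{(b)} For every $\beta\ge0$, we have $T_{\mathrm{LJF}}\le\bigl(\sqrt{T^*_\beta}+\sqrt\beta\bigr)^2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ljf}]
Each batch after the first lasts no longer than the average request of the previous batch. This gives (a).

For (b), note that LJF is optimal among static schedules, because the $(r+1)$st longest batch of any static schedule lasts at least $o_{rB+1}$. It therefore suffices to build one good static schedule.

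Take an optimal schedule for budget $\beta$, put $T=T^*_\beta$, and fix $h>0$ with $h\ge\beta$. Consider the connected components of the blocked set that are longer than $h$. There are at most $T/h$ of them; let $X$ be their total length. By (F2), at most $B$ requests meet such a component $(b,f)$, and each starts by time $b$. If one of them is long, its tail begins before $f$ and ends after $b$, so the tail lies in $(b,f)$. These requests therefore form a batch of duration at most $f-b+\beta$.

The remaining requests have lengths at most $h+\beta$ and total length at most $B(T-X)$. Applying (a) to them gives
\[
T_{\mathrm{LJF}}\le X+\beta T/h+(T-X)+h+\beta .
\]
For $0<\beta\le T$, take $h=\sqrt{\beta T}$. For $\beta=0$, let $h\to0$. For $\beta>T$, part (a) already gives $T_{\mathrm{LJF}}\le2T<T+\beta$.
\end{proof}

\subsection{Better Algorithm: Cohort (Warm-Up Case, Fixed $B$)}\label{sec:fixed}

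A \emph{cohort} is a set of requests with consecutive indices that start together. If cohort $j$ starts at $x_j$ and its longest member has length $p_j$, each member is given a copy of the slot $[x_j,x_j+p_j)$. For cohorts placed inside $[0,H]$, the \emph{room} is the unused capacity at unblocked times:
\[
\int_{\{t\in[0,H]\,:\,t\text{ is not blocked}\}}\bigl(B-\text{number of slots containing }t\bigr)\,dt .
\]

The \emph{events} of cohort $j$ are its start $x_j$, its tail opening $x_j+\alpha$ (only if $p_j>\alpha$), and its end $x_j+p_j$. A linear order of all events is \emph{admissible} if it has three properties:
\begin{itemize}
\item the events of each cohort appear in the order just listed;
\item no start appears between the tail opening and the end of a cohort;
\item at each point of the order, the cohorts that have started but not ended have at most $B$ members in total.
\end{itemize}
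Any start times that follow an admissible order, with ties allowed, satisfy capacity and fairness. Conversely, every placement that satisfies capacity and fairness follows an admissible order: break ties by listing ends first, then starts, then tail openings. For a fixed order, the room is an affine function of the $x_j$ and $H$.

\xhdr{Algorithm $\Coh(N)$.}
For every $0\le r\le N$ and every sequence $0=k_0<k_1<\dots<k_r\le\min\{n,BN\}$, let cohort $j$ consist of requests $k_{j-1}+1,\dots,k_j$, and put $W=\sum_{i>k_r}o_i$. For every admissible order, build a candidate schedule as follows.
\begin{enumerate}
\item By linear programming, minimize $H$ subject to the events following this order within $[0,H]$ and the room being at least $W$. Skip the order if this is infeasible.
\item Divide the slots into $B$ lanes. A \emph{gap} of a lane is a maximal subinterval of $[0,H]$ that is unblocked and unused by that lane. Visit the gaps one by one. Fill each from its left end, repeatedly inserting the shortest unplaced request as long as it fits and has length at most $\alpha$.
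\item Serve the unplaced requests by LJF from time $H$. Round all start times down.
\end{enumerate}
Return the best schedule among these candidates and the LJF schedule of the whole instance.

\medskip
Every candidate is fair, because the requests inserted in step~2 have no tails and start at unblocked times. The algorithm solves at most $(BN+1)^N(3N)!$ linear programs. Its running time is
\begin{equation}\label{eq:time}
(BN)^{O(N)}\cdot\mathrm{poly}(|\mathcal I|).
\end{equation}

\begin{theorem}[Competitive ratio for fixed $B$]\label{thm:fixed}
For every $B\ge2$ and $\eps>0$ there is a computable $N=N(B,\eps)$ such that, on instances with batch size $B$ and any budget $\alpha$,
\[
\mathrm{CR}(\Coh(N))\ge1-\eps .
\]
The running time is $f(B,\eps)\cdot\mathrm{poly}(|\mathcal I|)$ for a computable function $f$.
\end{theorem}

We analyze the algorithm by exhibiting plans that use few distinct intervals. Fix a reference time $T$ and numbers $0<\theta'<\theta\le\eps^2$. A request is \emph{coarse} if its length exceeds $\theta T$, \emph{fine} if its length is at most $\theta'T$, and \emph{medium} otherwise.

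\begin{definition}[Template]
A \emph{template} is a fair plan whose slots are labeled coarse or fine, such that:
\begin{itemize}
\item[(i)] each coarse request can be given its own coarse slot of at least its length;
\item[(ii)] each fine slot has length at most $\theta'T$, and the total length of the fine slots is at least that of the fine requests minus $4\eps BT$.
\end{itemize}
Its \emph{complexity} is the number of distinct intervals among its coarse slots.
\end{definition}

\begin{lemma}[From templates to schedules]\label{lem:template}
Given $\eps$ and a computable function $\nu$ with positive integer values, one can compute $N_0$ with the following property. Suppose that $O\le BT$ and $\alpha\ge\eps^2T$. Suppose also that for all $0<\theta'<\theta\le\eps^2$ there is a template of span at most $S$ and complexity at most $\nu(\theta)$. Then $\Coh(N)$ has makespan at most $S+8\eps T$ for every $N\ge N_0$.
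\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:template}]
Put $\theta_0=\eps^2$ and $\theta_{i+1}=\min\{\theta_i/2,\ \eps/(2\nu(\theta_i)+1)\}$. Choose $N_0\ge\max\{\nu(\theta_i),1/\theta_i\}$ for all $i<1/\eps$. For some $i<1/\eps$, the requests with lengths in $(\theta_{i+1}T,\theta_iT]$ have total length at most $\eps BT$. Set $\theta=\theta_i$, $\theta'=\theta_{i+1}$ and $\nu=\nu(\theta)$. Translate the corresponding template so that it starts at time $0$.

The coarse requests are $1,\dots,k$ for some $k\le B/\theta\le BN$. Delete the coarse slots not assigned to them. Sort the other $k$ by nonincreasing length, keeping identical intervals adjacent. The slot in place $j$ has length at least $o_j$, so we may reassign it to request $j$. The requests that share an interval now form a cohort. Shorten each interval to the longest length in its cohort. By (F1) the plan is still fair, and it has at most $\nu$ cohorts.

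By (F2), the blocked parts of the fine slots have total length at most $\nu B\theta'T\le\eps BT$. Their unblocked parts count toward the room. By (ii) and the bound on medium requests, the room in $[0,S]$ is at least $W-6\eps BT$. Hence, for these cohorts and a suitable admissible order, the linear program has value $H\le S+6\eps T$.

Consider step~2 for this candidate. Each lane has at most $\nu$ slots and there are at most $\nu$ distinct tails, so there are at most $(2\nu+1)B$ gaps. Their total length is at least $W$. Fine requests have length at most $\eps^2T\le\alpha$. If some fine request is left unplaced, then less than $\theta'T$ of each gap is unused, so the unplaced length is at most $(2\nu+1)B\theta'T\le\eps BT$. Otherwise only medium requests are unplaced, and the same bound holds. Each unplaced request has length at most $\eps T$. By Lemma~\ref{lem:ljf}(a), step~3 adds at most $2\eps T$.
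\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $T=T^*_\alpha$. If $\alpha<\eps^2T$, then LJF has makespan at most $(1+\eps)^2T$ by Lemma~\ref{lem:ljf}(b). Otherwise, an optimal schedule with its medium requests deleted is a template of span at most $T$ and complexity at most $\lceil B/\theta\rceil$. Lemma~\ref{lem:template} gives makespan at most $(1+8\eps)T$. The running time follows from~\eqref{eq:time}.
\end{proof}

\subsection{Generalization ($B$ Part of the Input)}

\begin{theorem}[Competitive ratio for arbitrary $B$]\label{thm:general}
For every $\eps>0$ there is a computable $N=N(\eps)$ such that, over all batch sizes $B\ge2$ and all budgets $\alpha$,
\[
\mathrm{CR}(\Coh(N))\ge\frac45-\eps .
\]
For fixed $\eps$, the running time is polynomial in the input size.
\end{theorem}

We now need templates whose complexity does not depend on $B$. Most of their lanes will be copies of a few representative lanes. The others, called envelopes, will take the longest requests that the representatives cannot hold. Throughout this subsection, put
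\[
q=\lceil1/\theta\rceil,\qquad\eta=\eps/q^2 .
\]

Consider a plan $P$ in which each lane has at most $q$ coarse slots and has fine slots of total length at most $T$. Each coarse slot holds a request of the same length. Given a threshold $\ell$, call a coarse slot \emph{big} if it is longer than $\ell$. The $j$th coarse slot of a lane, in time order, is at \emph{position} $j$. A \emph{typing} divides the lanes into types so that lanes of one type have the same number of coarse slots and the same big positions.

An \emph{envelope} for a type is a lane consisting of one coarse slot for each big position. This slot must be as long as the longest slot at that position in the type. The slots of an envelope may appear in any time order.

\begin{lemma}[Compression]\label{lem:compress}
Suppose that $P$ has a typing with at most $\tau\le\eta B$ types, and fix an envelope for each type. Then there is a plan $P'$ such that:
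\begin{itemize}
\item[\textnormal{(a)}] at most $2\eps B$ of its lanes are envelopes, and every other lane is a copy of one of at most $\tau\eta^{-q}$ lanes of $P$;
\item[\textnormal{(b)}] each coarse request of $P$ has its own coarse slot of sufficient length in $P'$, except for at most $2\eps B$ requests of length at most $\ell$;
\item[\textnormal{(c)}] the total fine length of $P'$ is at least that of $P$ minus $2\eps BT$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:compress}]
Consider a type with $b$ lanes, and let $d=\lceil\eta b\rceil$. For each position $j$, rank the lanes $1,\dots,b$ by nonincreasing length of their slots at position $j$. The \emph{signature} of a lane is the vector of the numbers $\lceil\mathrm{rank}_j/d\rceil$. There are at most $\eta^{-q}$ signatures.

If a lane has rank above $b-d$ at some position, replace it by the envelope. Replace every other lane by a copy of a fixed lane that has the greatest fine length among the original lanes of this type with the same signature. Over all types, the number of envelopes is at most $q(\eta B+\tau)\le2\eps B/q$. This proves (a). Only lanes replaced by envelopes lose fine length, which proves (c).

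For (b), fix a type and a position $j$. For $r\le b-d$, send the request of rank $r+d$ to the replacement of the lane of rank $r$. Send the requests of ranks $1,\dots,d$, one each, to the replacements of the last $d$ lanes; these are envelopes.

If the request of rank $r+d$ arrives at a copy, then the slot of that copy at position $j$ had rank less than $r+d$, so the request fits. If a request arrives at an envelope and $j$ is big, it fits by definition. In the remaining case the request has length at most $\ell$, and we leave it out. This happens at most $q$ times per envelope.
\end{proof}

Given $\delta>0$, call a long slot \emph{wide} if its tail is longer than $\delta$, and \emph{narrow} otherwise. The following observation lets us combine slots from different lanes into an envelope:
\begin{equation}\label{eq:wide}
\text{in a fair plan, if $[s,e)$ is wide, then every start after $e-\delta$ is at least $e$.}
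\end{equation}
It holds because $(e-\delta,e)$ is blocked. We first use it to prove an additive bound.

\begin{proposition}[Additive guarantee]\label{prop:additive}
For every $\eps>0$ there is a computable $N_0(\eps)$ such that, for all $N\ge N_0(\eps)$ and all instances, $\Coh(N)$ has makespan at most $(1+\eps)T^*_\alpha+\alpha$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:additive}]
Let $T=T^*_\alpha$. By Lemma~\ref{lem:ljf}(b) we may assume $\alpha\ge\eps^2T$. Fix $0<\theta'<\theta\le\eps^2$, and let $P$ be an optimal schedule with its medium requests deleted. Put $\delta=\eps T$ and $\ell=\alpha+\delta$, so that all big slots are wide.

The type of a lane records, for each coarse slot $[s,e)$ in order, the value $\lfloor e/\delta\rfloor$ and whether the slot is big. The number of types is at most a computable $\tau=\tau(\eps,\theta)$. If $B<\tau/\eta$, then $P$ itself is a template of complexity at most $q\tau/\eta$. Assume $B\ge\tau/\eta$.

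For each type, choose a longest slot at each big position and leave it at its original times. If a chosen slot ends at $e$, then the slots at that position on all lanes of the type end after $e-\delta$. The next chosen slot therefore starts after $e-\delta$, and by~\eqref{eq:wide} it starts at or after $e$. So the chosen slots form an envelope.

Apply Lemma~\ref{lem:compress}. The resulting plan is fair because it uses only intervals of $P$. At most $2\eps B\le B$ coarse requests are left out. Give each of them the slot $[T,T+\ell)$ on a lane of its own. This yields a template of span at most $(1+\eps)T+\alpha$ and complexity at most $q\tau(\eta^{-q}+1)+1$. Lemma~\ref{lem:template} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The running time follows from~\eqref{eq:time} and $B\le n$. Let $T=T^*_\alpha$. If $T>4\alpha$, Proposition~\ref{prop:additive} gives makespan at most $(5/4+\eps)T$. Assume $T\le4\alpha$, and fix $0<\theta'<\theta\le\eps^2$. We construct a template of span at most $(5/4+3\eps)T$ whose complexity is bounded by a computable function of $\eps$ and $\theta$. Lemma~\ref{lem:template} then gives makespan at most $(5/4+11\eps)T$, which proves the theorem.

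If $\alpha>T$, we may lower $\alpha$ to $T$ for this construction. The optimal schedule stays fair, and a template for the smaller budget is also one for the larger. Rescale time so that
\[
\alpha=1,\qquad1\le T\le4,
\]
and put
\[
\ell=T/4,\qquad c=T-\ell/2,\qquad\delta=\eps\eta/2 .
\]
Start from an optimal schedule with its medium requests deleted. Each lane has at most three big slots. Since $\ell\le1$, every slot that is not big is short.

\paragraph{Step 1: Clearing the end of the schedule.}
Delay by $\ell/2+\delta$ every slot that starts after $c$. These slots are shorter than $\ell/2$, and they now lie in $(T+\delta,\,T+\delta+\ell/2]$. We call them the \emph{suffix} of their lane. The plan is still fair, and no slot starts in $(c,T+\delta]$.

\paragraph{Step 2: Clearing a window near time $1$.}
This window will receive the tails of narrow slots. Let $U$ be the set of left endpoints of those components of the blocked set that are longer than $\delta$. Distinct points of $U$ are more than $\delta$ apart.

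Cut $[1-\eps,1]$ into $1/\eta$ intervals $[a,a+2\delta]$. Each contains a window $G=(g,g+\delta)$ such that $(g+1,g+1+\delta)$ misses $U$. Indeed, either $g=a$ works, or some $v\in U$ lies in $(a+1,a+1+\delta)$ and $g=v-1$ works. There are at most $qB$ coarse slots, so one of these disjoint windows contains the starts of at most $q\eta B$ of them. Fix this window $G$. Call a lane \emph{exceptional} if one of its coarse slots starts in $G$.

Delete all fine slots that start in $G$. This loses fine length at most $\delta+\theta'T\le\eps T$ per lane. On exceptional lanes, also delete all slots that are not big. This loses at most $\eps BT$ more fine length and leaves out at most $q^2\eta B=\eps B$ coarse requests, each of length at most $\ell$.

An exceptional lane may still have one big slot $J=[s,e)$ with $s\in G$. All earlier slots on that lane are short, since they end before time $1$. We remove the start $s$ in one of two ways.
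\begin{itemize}
\item Suppose that $J$ is short, or $J$ is wide, or $g+1\ge c$. Move $J$ and all earlier slots of its lane left by $s-g<\delta$. If $J$ is wide, the component containing its old tail has its left endpoint in $U$. This endpoint is at most $s+1$, hence at most $g+1$, so the new tail stays in the same component. If $g+1\ge c$, the new tail lies in $(c,T)$.
\item Otherwise $J$ is narrow and $c>g+1\ge15/8$. Then $\ell>1/2$, so at most one slot precedes $J$, and its length is at most $s$. Move $J$ to start at $g-1$, so that its tail lies in $G$. Move the preceding slot, if any, to start at $g+\delta\le1$. It then ends by time $1+s<e$.
\end{itemize}
Each new start is at most $1$ and lies outside $G$. Each new tail lies in $G$, in an old component, or in $(\max\{c,1\},T)$. The resulting plan $P$ is therefore fair. All its slots start at $-\eps$ or later, and its long slots start at $g-1$ or later. Its tails lie in $G\cup(1,T)$, and its slots outside the suffixes end by time $T$.

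Let $t^*$ be the last time in $[0,c]$ that is not blocked in $P$. Then
\begin{equation}\label{eq:clear}
\text{no slot of $P$ starts in }G\cup(t^*,T+\delta].
\end{equation}

\paragraph{Step 3: Building the envelopes.}
The type of a lane of $P$ records the following data for each coarse slot $[s,e)$ in order: the values $\lfloor s/\delta\rfloor$ and $\lfloor e/\delta\rfloor$; whether the slot is big; whether it is short, narrow or wide; and whether $e>t^*$. The number of types is at most a computable $\tau=\tau(\eps,\theta)$. If $B<\tau/\eta$, the optimal schedule without its medium requests is already a template of complexity at most $q\tau/\eta$. So assume $B\ge\tau/\eta$.

Fix a type. Let $I_j$ be a longest slot among the $j$th big slots of its lanes, and let $p_j$ be its length. If the type has no big position, its envelope is empty. If it has one, the envelope is $\{I_1\}$. Otherwise define
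\[
I_1'=\begin{cases}
I_1&\text{if $I_1$ is wide},\\
[g-1,\ g-1+p_1)&\text{if $I_1$ is narrow},\\
[-2\eps,\ -2\eps+p_1)&\text{if $I_1$ is short}.
\end{cases}
\]
We claim that $I_1'$ ends no later than $I_2$ starts. If $I_1$ ends at $e$, then $I_2$ starts after $e-\delta$, by the definition of types. The wide case now follows from~\eqref{eq:wide}. In the short case, $I_1'$ ends by time $e-\eps\le e-\delta$. In the narrow case, the first big slot on the lane of $I_2$ is long, so it ends after $g$. By~\eqref{eq:clear}, $I_2$ starts at $g+\delta$ or later, and $I_1'$ ends by then. In this case the tail of $I_1'$ lies in $G$.

If the type has two big positions, its envelope is $\{I_1',I_2\}$. For three big positions there are three cases.

\emph{Case A: $I_3$ is short or ends after $t^*$.} Among the third big slots of the type, let $[\bar s,\bar e)$ be one that starts last. Put $I_3'=[\bar s,\bar s+p_3)$. This slot starts no earlier than $I_2$ ends. It starts less than $\delta$ after $I_3$, so it ends before $T+\delta$. If it is long, then $\bar e>t^*$, and its tail lies in $(\bar s+1,\bar e)\cup(t^*,T+\delta)$. The envelope is $\{I_1',I_2,I_3'\}$.

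\emph{Case B: $I_3$ is long and ends by $t^*$, and $I_2$ is wide.} By~\eqref{eq:wide}, $I_3$ starts no earlier than $I_2$ ends. The envelope is $\{I_1',I_2,I_3\}$.

\emph{Case C: $I_3$ is long and ends by $t^*$, and $I_2$ is not wide.} Since $\ell>\delta$, the slot $I_1$ ends before $I_3$ starts. We move the middle slot to the end, and take the envelope
\[
\{I_1,\ I_3,\ [t^*,t^*+p_2)\}.
\]
The three big slots on the lane of $I_2$ lie in $[-\eps,t^*]$. Hence
\[
-\eps+\ell+p_2+1\le t^*\le c=\tfrac72\ell .
\]
It follows that $t^*>1$. Since $\ell\le1$, it also follows that $p_2\le\frac32\ell+\eps$. The moved slot thus ends by time $c+\frac32\ell+\eps=T+\ell+\eps$. Its tail lies in $G'=(t^*+1,\,t^*+1+\delta)$.

\paragraph{Step 4: Assembling the template.}
Apply Lemma~\ref{lem:compress} to $P$ with these envelopes. Including the losses of Step~2, the fine length has dropped by at most $4\eps BT$. At most $3\eps B$ coarse requests are left out, each of length at most $\ell$.

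At least $(1-2\eps)B\ge6\eps B$ lanes are not envelopes, so each request left out can be given its own pair of such lanes. Move the suffix of the first lane to the second lane and delay it by $\ell/2$. Then give the request the short slot $[T+\delta,\,T+\delta+\ell)$ on the first lane. Every coarse request now has a slot.

It remains to ensure fairness. Every tail lies in $Z\cup G'$, where
\[
Z=\{\text{times blocked in }P\}\ \cup\ G\ \cup\ (t^*,T+\delta).
\]
Every start is a start of $P$, or is negative, or equals $t^*$ (in Case~C only, where $t^*>1$), or is at least $T+\delta$. By the fairness of $P$, the definition of $t^*$ and~\eqref{eq:clear}, none of these times lies in $Z$.

In particular, every slot that starts after $t^*+1$ starts at $T+\delta$ or later, and all such slots are short. Delay every slot that starts after $t^*+1$ by $\delta$. This keeps the slots of each lane disjoint, changes no tail, and removes all starts from $G'$. The plan is now fair.

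The plan lies in $[-2\eps,\,T+\ell+\eps]$, because $2\delta\le\eps$. Its span is thus at most $(5/4+3\eps)T$. Its complexity is at most $2q\tau\eta^{-q}+3\tau+1$, where the factor $2$ accounts for the moved suffixes. This is the required template.
\end{proof}

\section{Theoretical Extensions: The Cost of Exact Fairness}

Theorems~\ref{thm:fixed} and~\ref{thm:general} raise the question whether ratio $1-\eps$ is possible when $B$ is part of the input. We show that it is not, unless $\mathrm P=\mathrm{NP}$. We then show that any fixed relative slack in the budget removes the obstacle.

\subsection{Adversarial Instances}\label{sec:hard}

\begin{theorem}[Hardness of approximation]\label{thm:hard}
Suppose that $B$ is part of the input. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm that outputs fair schedules has competitive ratio greater than $26/27$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
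Take an instance of \textsc{3-Partition} and a constant integer $K\ge5$. We measure time in units of $KD$ steps, so that all lengths below are whole numbers of steps. Put $\gamma=1-1/K$, $\alpha=7$ and $B=m+2$. Create $2B$ \emph{major} requests:
\begin{itemize}
\item a request $A$ of length $19$, a request $E$ of length $15$, and a request of length $7$;
\item $m+1$ requests of length $11$ and $m$ requests of length $12$.
\end{itemize}
For each $i$, also create an \emph{item} of length $\gamma+3a_i/(KD)$. The items have total length $3m$. Three items have total length $3$ exactly when their numbers $a_i$ sum to $D$.

Suppose that a partition exists. Use the lanes $(7,19)$ and $(11,15)$, and one lane $(11,\text{triple},12)$ for each triple. As in Example~\ref{ex:rigid}, the blocked times are $(7,11)\cup(14,26)$, and all starts lie in $\{0,7\}\cup[11,14]$. This schedule is fair and has makespan $26$.

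Conversely, take a fair schedule of makespan less than $26+\gamma<27$. Any three major requests have total length at least $29$, so each lane has exactly two. Since $19+11>27$, the request $A$ shares its lane with the request of length $7$. Let $s_A<8$ be the start of $A$.

\emph{The position of $A$.} On any other lane, the second major request starts in $[11,16)$, which is before $A$ ends. By fairness it starts by $s_A+7$, so $s_A\ge4$. The request of length $7$ therefore cannot follow $A$. Hence $s_A\ge7$, and $A$ ends at time $26$ or later. Every request is longer than $\gamma$, so every request starts before $A$ ends. By fairness,
\begin{equation}\label{eq:deadline}
\text{every request starts by time }s_A+7<15 .
\end{equation}
In particular nothing follows $E$ on its lane. So $E$ starts at a time $s_E\in[11,11+\gamma)$.

\emph{The space for items.} Consider a lane other than that of $A$, and let $[s,e)$ be its first major request. By~\eqref{eq:deadline} we have $e<15$, so $s+7<11\le s_E$. Since $s_E$ is not blocked, $e\le s_E<11+\gamma$. Hence $s<\gamma$, and no item precedes this request.

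Next, $s_A<8<e$, so fairness gives $s_A\le s+7$. By~\eqref{eq:deadline}, the second major request of the lane starts by $s+14\le e+3$. It ends at time $22$ or later, so no item follows it. The items of this lane therefore have total length at most $3$.

The lanes of $A$ and $E$ each carry major requests of total length at least $26$, so they have no items. Each of the other $m$ lanes must then carry items of total length exactly $3$. Since $4\gamma>3$, no lane has four items, so each has exactly three. This gives a partition.

An algorithm with ratio $\rho>26/27$ returns makespan at most $26/\rho$ whenever a partition exists. For a large enough constant $K$, we have $26/\rho<26+\gamma$. The algorithm then decides \textsc{3-Partition}.
\end{proof}

Since $\alpha=7$ in these instances, they also show that the additive term $\alpha$ in Proposition~\ref{prop:additive} cannot be replaced by $\kappa\alpha$ for any constant $\kappa<1/7$, unless $\mathrm P=\mathrm{NP}$.

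\subsection{Slack in the Fairness Budget}

\begin{theorem}[Near-optimality against a smaller budget]\label{thm:slack}
For every $\eps\in(0,1)$ there is a computable $N=N(\eps)$ such that, for all $B$ and $\alpha$, the $\alpha$-fair schedule returned by $\Coh(N)$ has makespan at most $(1+\eps)\,T^*_{(1-\eps)\alpha}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:slack}]
Let $\beta=(1-2\eps)\alpha$ and $T=T^*_\beta$. If $\alpha<\eps^2T$, then LJF has makespan at most $(1+\eps)^2T$ by Lemma~\ref{lem:ljf}(b). Otherwise fix $0<\theta'<\theta\le\eps^2$, and put $\lambda=1+\eps$ and $\delta=\eps\theta T/2\le\eps\alpha$.

Take an optimal schedule for budget $\beta$ and delete its medium requests. Give a fine request that ran in $[s,e)$ the slot $[\lambda s,\lambda s+e-s)$. For a coarse request that ran in $[s,e)$, round both endpoints of $[\lambda s,\lambda e)$ inward to multiples of $\delta$. This slot has length at least $\lambda(e-s)-2\delta\ge e-s$.

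Each new slot lies in $[\lambda s,\lambda e)$, so two new slots overlap only if the original requests did. In that case their starts differ by at most $\lambda\beta+\delta\le\alpha$. We obtain a template of span at most $(1+\eps)T$ and complexity at most $(1+4/(\eps\theta))^2$. Lemma~\ref{lem:template} gives makespan at most $(1+9\eps)T^*_{(1-2\eps)\alpha}$. Since $T^*_\beta$ is nonincreasing in $\beta$, rescaling $\eps$ proves the theorem.
\end{proof}

\section{Conclusion}

For offline, nonpreemptive resource-fair serving, the throughput guarantee can be raised from $3/4$ to $1-\eps$ for every fixed batch size, and to $4/5-\eps$ when the batch size is part of the input. Assuming $\mathrm P\ne\mathrm{NP}$, the approximation threshold in the second regime lies between $4/5$ and $26/27$. We have not determined it. Our construction reaches $4/5$ because it builds envelopes for lanes with at most three big slots.

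The running time is a second open question. Our proof of Theorem~\ref{thm:general} bounds $N(\eps)$ only by a tower of exponentials of height $O(1/\eps)$. It would be useful to have a simple and fast policy with a comparable guarantee.

\appendix
\section{Supplementary Materials for Section~\ref{sec:model}}\label{app:strong}

\begin{proof}[Proof of Proposition~\ref{prop:strong}]
Given an instance of \textsc{3-Partition}, put $\alpha=D$ and create an \emph{item} of length $a_i$ for each $i$. For $k=1,\dots,m$, create a \emph{group} consisting of one request of length $3kD$ and $B-1$ requests of length $(3k+1)D$. The total length is $BM$, where $M=\sum_{k=1}^m(3k+1)D$. We show that $T^*_\alpha=M$ exactly when a partition exists.

Given a partition, serve the groups one after another. For group $k$, start its $B-1$ longer members together. On the remaining lane, run the $k$th triple followed by the shorter member. This schedule is fair and has makespan $M$.

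Conversely, suppose that a fair schedule has makespan $M$. Then no lane idles in $[0,M)$. Let a group member $J$ end at time $t$. Each of the $B$ requests running just before $t$ started at most $D$ after $J$. Each therefore has length at least $2D$ and is a group member. None of them continues past $t$, since otherwise $t<M$ would be blocked and the lane of $J$ would idle. They end together, so by fairness their lengths differ by at most $D$. Lengths in different groups differ by at least $2D$. Hence these $B$ requests form one group.

Thus each group ends simultaneously. Members of different groups cannot overlap, because the group that ends first occupies all $B$ lanes just before its end. During the $D$ steps before the shorter member of a group starts, its other $B-1$ members are running, so the remaining lane runs items. These $m$ windows contain all $mD$ units of item work. No two windows touch, so each item lies within one window. The items of each window sum to $D$, and there are three of them because $D/4<a_i<D/2$.

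All numbers in the construction are polynomial in $m$ and $D$, which proves strong NP-hardness. A fully polynomial scheme run with accuracy $1/(2M)$ would decide whether $T^*_\alpha=M$ in time polynomial in $m$ and $D$.
\end{proof}

\end{document}
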